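# A short proof of the residual bound for mixed-precision refinement of the Sylvester matrix equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmytryshyn, Fasi, Higham, and Liu solve the Sylvester equation in two precisions by iterative refinement, with corrections computed from a perturbed coefficient matrix. Their main theorem says that the residual decreases geometrically until an iterate is backward stable for the associated linear system, provided that the perturbation and the solver errors are small enough relative to the conditioning. We give a short proof, in the same rounding error model and for a nonzero right-hand side. It needs no series expansion, no forward error analysis, and no estimate of the size of the iterates, and it discards no higher-order terms. We also prove their forward error theorem, and we recover both limiting bounds under explicit smallness conditions.

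**Keywords.** Sylvester equation, iterative refinement, mixed precision, backward error

## 1 Introduction

Given $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $C\in\mathbb C^{m\times n}$, the Sylvester matrix equation asks for a matrix $X$ such that
$$AX+XB=C. \tag{1.1}$$
It arises in control, in model reduction, and in the computation of matrix functions; see the survey by Simoncini [9]. For dense coefficients, the usual method is that of Bartels and Stewart [2], which reduces $A$ and $B$ to Schur form.

Dmytryshyn, Fasi, Higham, and Liu [4] compute the Schur forms in low precision. This leaves an equation
$$\widetilde AY+Y\widetilde B=\widetilde C,\qquad \widetilde A=T_A+\Delta T_A,\quad \widetilde B=T_B+\Delta T_B, \tag{1.2}$$
with quasi-triangular $T_A$, $T_B$ and small $\Delta T_A$, $\Delta T_B$. They solve it by iterative refinement, using only $T_A$ and $T_B$ in the correction equation. For the analysis, they write (1.2) as a linear system $Mx=b$ of order $s=mn$, with corrections computed from $M-\Delta M$. Their main result [4, Thm. 3.2] gives the rate at which the residual decreases and the level it attains. Its proof builds on their forward error analysis [4, sect. 3.3] and on a truncated Neumann series for $(M-\Delta M)^{-1}$.

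Rounding errors in such iterations have a long history. Fixed-precision refinement was analyzed by Jankowski and Woźniakowski [7] and by Skeel [10]; see also [5, Chap. 12]. Higham and Knight [6] and Bai and Rozložník [1] treat splitting iterations, with bounds that depend on the size of the computed iterates. That size can be controlled by an induction on the forward error, as in [11]. Other mixed-precision stationary iterations are studied in [8] and [12].

The closest earlier argument is that of Carson and Higham [3, sect. 4]. From it we borrow the device of bounding the correction by means of its image under $M$ and absorbing a term into the left-hand side. Our one-step recurrence can also be derived by their method, if $\Delta M$ is charged to the solver. In both [3] and [4], the limiting residual is then read off approximately from a recurrence that contains the norms of two different iterates.

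Our proof of the residual theorem has two steps.

1. Before the update is rounded, the correction is exactly $M^{-1}$ times the difference of the old and new residuals. The assumption on the solver is therefore already an inequality between these residuals.
2. As long as the desired bound fails, the rounding terms in that inequality are small multiples of the residuals themselves. The residual then contracts, and so the bound cannot fail forever.

The first step removes the Neumann series, the forward error analysis, and the separate estimates of the solver's residual and of the correction that are used in [4]. It is only a modest shortening of [3]. The second step removes the need to bound the iterates, to compare their norms, or to sum the errors of earlier steps. It is elementary, but we have not seen it used for this purpose.

Section 2 sets out the assumptions and the statements of [4]. Section 3 contains the proofs; the main one, in Section 3.2, can be read without Section 3.1. Section 4 applies it directly to (1.2), and Section 5 concludes.

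## 2 Background

The unit roundoffs of the high and low precisions are $u_h$ and $u_\ell$, with $0<u_h<u_\ell<1$. We write $u:=u_h$ and $\gamma_k:=ku/(1-ku)$, where $ku<1$ is understood. Hats mark computed quantities, and absolute values and inequalities between vectors are taken entrywise. Unless a subscript says otherwise, $\|\cdot\|$ is the $\infty$-norm. We use the condition numbers
$$\kappa(M):=\|M\|\,\|M^{-1}\|,\qquad \operatorname{cond}(M):=\bigl\||M^{-1}||M|\bigr\|,\qquad \operatorname{cond}(M,x):=\frac{\bigl\||M^{-1}||M||x|\bigr\|}{\|x\|}\ge1 .$$

### 2.1 The iteration and its rounding errors

Throughout, $M\in\mathbb C^{s\times s}$ is nonsingular, $Mx=b$, and $N:=M-\Delta M$. We take $b\ne0$. (If $b=0$, the relative forward error is undefined and every nonzero vector has backward error at least $1/\kappa(M)$.) From an arbitrary starting vector, the method [4, Alg. 3.2] repeats
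$$r_i=b-Mx_i,\qquad Nd_i=r_i,\qquad x_{i+1}=x_i+d_i \tag{2.1}$$
in precision $u$. As in [4], the analysis concerns the sequence of iterates and not the stopping test.

From now on, $r_i:=b-M\widehat x_i$ is the exact residual of the computed iterate. The standard model of floating-point arithmetic gives [5, sects. 2.2 and 12.1]
$$\widehat r_i=r_i+\Delta r_i,\qquad |\Delta r_i|\le\gamma\,(|b|+|M||\widehat x_i|), \tag{2.2}$$
$$\widehat x_{i+1}=\widehat x_i+\widehat d_i+\Delta x_i,\qquad |\Delta x_i|\le u|\widehat x_{i+1}|, \tag{2.3}$$
with $\gamma:=\gamma_{s+1}$. These are the relations used in [4], and we assume them throughout. Complex multiplication built from real operations calls for a slightly larger $\gamma$ [5, sect. 3.6]. Theorems 3.1 and 3.2 below hold for any $\gamma$ for which (2.2) does.

The assumptions of [4] on the solver and on the perturbation are
$$\widehat d_i=(I+uG_i)d_i,\qquad Nd_i=\widehat r_i,\qquad g_i:=u\|G_i\|<1, \tag{2.4}$$
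$$\|\widehat r_i-N\widehat d_i\|\le u\bigl(c_1\|N\|\|\widehat d_i\|+c_2\|\widehat r_i\|\bigr), \tag{2.5}$$
$$\|\Delta M\|\le c_3u_\ell\|M\|. \tag{2.6}$$
The constants are nonnegative, and $c_1$ and $c_2$ may depend on $i$. It is also assumed in [4] that $\rho(M^{-1}\Delta M)<1$ and $c_3\le s$, but we will not invoke these conditions. We abbreviate
$$\theta:=c_3u_\ell\kappa(M),\qquad a_i:=c_1u(1+c_3u_\ell)\kappa(M),\qquad \alpha_i:=\theta+a_i,\qquad \beta_i:=c_2u .$$
Then (2.6) gives
$$\|M^{-1}\Delta M\|\le\theta,\qquad c_1u\|N\|+\|\Delta M\|\le\alpha_i/\|M^{-1}\|. \tag{2.7}$$

### 2.2 The known error bounds

In this notation, the results of [4] involve
$$\phi_i:=(1+g_i)(1+\theta)\bigl(1+(s+1)u\operatorname{cond}(M)\bigr),\qquad
\psi_i:=\frac{a_i(1+\theta)+\beta_i}{1-a_i(1+\theta)}+\theta(1+g_i)(1+\theta). \tag{2.8}$$

*Forward error* [4, Thm. 3.1]. Assume (2.4) and (2.6), and let $\phi_i$ be far enough below 2. Then the error contracts by roughly $\phi_i-1$ per step until
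$$\|x-\widehat x\|/\|x\|\lesssim 4(s+1)u(1+\theta)\operatorname{cond}(M,x)+u. \tag{2.9}$$
The statement in [4] names $\phi_i$ as the factor, but $\phi_i>1$, and the derivation there gives $\phi_i-1$.

*Residual* [4, Thm. 3.2]. Assume (2.4)–(2.6) and $a_i(1+\theta)<1$, and let $\psi_i$ be far enough below 1. Then the residual contracts by roughly $\psi_i$ per step until
$$\|b-M\widehat x\|\lesssim 2(s+1)u\bigl(\|b\|+\|M\|\|\widehat x\|\bigr)+u\|M\|\|\widehat x\|. \tag{2.10}$$

Both statements are approximate: $1+\theta$ stands for $1/(1-\theta)$, and $(s+1)u$ stands for $\gamma_{s+1}$. We prove exact versions and then deduce these rates and limits from them.

## 3 Iterative refinement with a perturbed matrix

### 3.1 Normwise forward error analysis

This part follows the classical pattern of [5, sect. 12.1]. Assume (2.4), (2.6), and $\theta<1$. Put $e_i:=x-\widehat x_i$ and $\delta_i:=\|M^{-1}\Delta r_i\|$. Multiplying $Nd_i=\widehat r_i$ by $M^{-1}$ gives
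$$d_i-M^{-1}\Delta M\,d_i=M^{-1}\widehat r_i=e_i+M^{-1}\Delta r_i, \tag{3.1}$$
and hence
$$(1-\theta)\|d_i\|\le\|M^{-1}\widehat r_i\|\le\|e_i\|+\delta_i. \tag{3.2}$$
By (2.3), (2.4), and (3.1),
$$e_{i+1}=-(M^{-1}\Delta M+uG_i)d_i-M^{-1}\Delta r_i-\Delta x_i .$$
Let $\omega_i:=(1+g_i)/(1-\theta)$, so that $(\theta+g_i)/(1-\theta)=\omega_i-1$. Taking norms and using (3.2), we find
$$\|e_{i+1}\|\le(\omega_i-1)\|e_i\|+\omega_i\delta_i+u\|\widehat x_{i+1}\|.$$
Since $|b|\le|M||x|$ and $|\widehat x_i|\le|x|+|e_i|$, (2.2) gives
$$\delta_i\le\gamma\bigl(\operatorname{cond}(M)\|e_i\|+2\operatorname{cond}(M,x)\|x\|\bigr).$$
With $\widetilde\phi_i:=\omega_i(1+\gamma\operatorname{cond}(M))$, it follows that
$$\|e_{i+1}\|\le(\widetilde\phi_i-1)\|e_i\|+2\omega_i\gamma\operatorname{cond}(M,x)\|x\|+u\|\widehat x_{i+1}\|. \tag{3.3}$$
If $\widetilde\phi_i\le\phi$ for all $i$, we insert $\omega_i\le\phi$ and $\|\widehat x_{i+1}\|\le\|x\|+\|e_{i+1}\|$. This leaves a scalar linear recurrence with ratio $(\phi-1)/(1-u)$, and proves the following theorem.

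**Theorem 3.1.** *Let the iteration (2.1) be applied to $Mx=b$, with $M$ nonsingular and $b\neq0$. Assume (2.2)–(2.4), (2.6), and $\theta<1$. Then (3.3) holds at every step. If $\widetilde\phi_i\le\phi<2-u$ for all $i$, then*
$$\limsup_{i\to\infty}\frac{\|x-\widehat x_i\|}{\|x\|}\le\frac{2\phi\gamma\operatorname{cond}(M,x)+u}{2-\phi-u}. \tag{3.4}$$

The quantity $\widetilde\phi_i$ is $\phi_i$ with $1/(1-\theta)$ and $\gamma$ restored. The hypothesis $\theta<1$ holds whenever $\phi_i<2$.

### 3.2 Normwise backward error analysis

Assume (2.5), (2.6), and $\alpha_i<1$. Let $t_i:=b-M(\widehat x_i+\widehat d_i)$ be the new residual before the update is rounded. By (2.2),
$$t_i=(\widehat r_i-N\widehat d_i)-\Delta M\widehat d_i-\Delta r_i,$$
so (2.5) and (2.7) give
$$\|t_i\|\le\alpha_i\frac{\|\widehat d_i\|}{\|M^{-1}\|}+\beta_i\|\widehat r_i\|+\|\Delta r_i\|. \tag{3.5}$$
But $\widehat d_i=M^{-1}(r_i-t_i)$, and therefore
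$$\|t_i\|\le\alpha_i(\|r_i\|+\|t_i\|)+\beta_i\|r_i\|+(1+\beta_i)\|\Delta r_i\|.$$
We solve for $\|t_i\|$ and use $r_{i+1}=t_i-M\Delta x_i$ together with (2.2) and (2.3). The result is
$$\|r_{i+1}\|\le\tau_i\|r_i\|+(1+\tau_i)\gamma\bigl(\|b\|+\|M\|\|\widehat x_i\|\bigr)+u\|M\|\|\widehat x_{i+1}\|,\qquad \tau_i:=\frac{\alpha_i+\beta_i}{1-\alpha_i}. \tag{3.6}$$

Now suppose that $\tau_i\le\tau<1$ for all $i$, and fix a target
$$\|b-M\widehat x\|\le\eta\bigl(\|b\|+\|M\|\|\widehat x\|\bigr),\qquad\text{where}\quad \eta>\eta_*:=\frac{(1+\tau)\gamma+u}{1-\tau}. \tag{3.7}$$
If $\widehat x_i$ and $\widehat x_{i+1}$ both miss the target, then the last two terms of (3.6) are at most $(1+\tau_i)\gamma\|r_i\|/\eta$ and $u\|r_{i+1}\|/\eta$. Hence
$$\|r_{i+1}\|\le q_i\|r_i\|,\qquad q_i:=\frac{\tau_i\eta+(1+\tau_i)\gamma}{\eta-u}\le q:=\frac{\tau\eta+(1+\tau)\gamma}{\eta-u}<1, \tag{3.8}$$
where $q<1$ is a restatement of $\eta>\eta_*$. If $\widehat x_0,\dots,\widehat x_k$ all miss the target, then
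$$\eta\|b\|<\|r_k\|\le q^k\|r_0\|,$$
which is impossible for large $k$. This completes the proof of the main theorem.

**Theorem 3.2.** *Let the iteration (2.1) be applied to $Mx=b$, with $M$ nonsingular and $b\ne0$. Assume (2.2), (2.3), (2.5), and (2.6). Then (3.6) holds at every step for which $\alpha_i<1$.*

*If $\alpha_i<1$ and $\tau_i\le\tau<1$ for all $i$, then for every $\eta>\eta_*$ some iterate satisfies (3.7). Every step before the one that first produces such an iterate satisfies (3.8). At most $k$ steps are needed, for any integer $k\ge0$ with $q^k\|r_0\|\le\eta\|b\|$.*

The target (3.7) says that $\widehat x$ has normwise backward error at most $\eta$ [5, Thm. 7.1]. We are free to choose $\eta$, and
$$q_i-\tau_i=\frac{\tau_iu+(1+\tau_i)\gamma}{\eta-u}.$$
The guaranteed contraction factor is thus close to $\tau_i$ for as long as the backward error is well above the rounding level. The forward accuracy assumption (2.4) has not been used.

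### 3.3 Rates of convergence and attainable accuracy

We now express these results in terms of (2.8). If $a_i(1+\theta)<1$, then
$$\alpha_i+\beta_i\le\psi_i .$$
The hypothesis $\psi_i<1$ of [4] therefore implies $\alpha_i<1$ and $\tau_i\le\psi_i/(1-\psi_i)$. This already gives the rate $\psi_i$ to first order.

With (2.4), we can match $\psi_i$ term by term. By (3.2), $\|\widehat d_i\|\le\omega_i\|M^{-1}\|\|\widehat r_i\|$. Inserting this in (3.5) shows that (3.6) also holds with $\beta_i+\alpha_i\omega_i$ in place of $\tau_i$. Restoring $1/(1-\theta)$ for $1+\theta$ in $\psi_i$ gives
$$\widetilde\psi_i:=\beta_i+a_i\frac{1+\beta_i}{1-\alpha_i}+\theta\omega_i .$$
As $\alpha_i=a_i+\theta$, this number lies between
$$\tau_i=\beta_i+\alpha_i\frac{1+\beta_i}{1-\alpha_i}\qquad\text{and}\qquad\beta_i+\alpha_i\omega_i .$$
So (3.6), and everything deduced from it, holds with $\widetilde\psi_i$ in place of $\tau_i$.

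For the limiting constants, let $\nu:=(s+1)u\le1/100$, so that $\gamma_{s+1}\le1.02\nu$ and $u\le\nu/2\le0.005$. If $\psi_i\le1/8$ for all $i$, we may take $\tau=1/7$, and then
$$\eta_*=(8\gamma+7u)/6<1.95\nu .$$
Thus $\eta=2\nu$ is admissible. If $\phi_i\le9/8$ for all $i$, then $\theta\le1/8$ and $\widetilde\phi_i\le1.02\,\phi_i/(1-\theta^2)<1.2$. With $\phi=1.2$, the right-hand side of (3.4) is at most
$$\frac{2.448+0.5}{0.795}\,\nu\operatorname{cond}(M,x)<4\nu\operatorname{cond}(M,x).$$
We have proved the following.

**Corollary 3.3.** *Let $M$ be nonsingular and $b\neq0$, and assume (2.2)–(2.4) and (2.6) with $\gamma=\gamma_{s+1}$.*

*(a) If (2.5) holds, $a_i(1+\theta)<1$, and $\psi_i<1$ for all $i$, then $\alpha_i<1$, and Theorem 3.2 remains true with $\widetilde\psi_i$ in place of $\tau_i$.*

*(b) If, in addition, $(s+1)u\le1/100$ and $\psi_i\le1/8$ for all $i$, then some iterate satisfies*
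$$\|b-M\widehat x\|\le2(s+1)u\bigl(\|b\|+\|M\|\|\widehat x\|\bigr).$$

*(c) If $(s+1)u\le1/100$ and $\phi_i\le9/8$ for all $i$, then all sufficiently late iterates satisfy*
$$\|x-\widehat x\|/\|x\|\le4(s+1)u\operatorname{cond}(M,x).$$

Parts (b) and (c) imply (2.10) and (2.9) with $\le$ in place of $\lesssim$. The thresholds $1/8$ and $9/8$ quantify the smallness that [4] leaves unspecified. Theorems 3.1 and 3.2 also apply beyond these thresholds, with the limits (3.4) and (3.7).

The change from $\psi_i$ to $\widetilde\psi_i$ is not a loss caused by our proof. In binary arithmetic, take
$$M=\operatorname{diag}(1,u_\ell),\qquad \Delta M=\operatorname{diag}(0,u_\ell/2),\qquad b=(0,u_\ell)^T,\qquad \widehat x_0=0 .$$
Every operation is exact, and the iterates alternate between $0$ and $(0,2)^T$. Neither the error nor the residual decreases in norm. With $G_i=0$, $c_1=c_2=0$, and $c_3=1/2$, we have $\theta=1/2$ and $\psi_i=3/4$, whereas $\tau_i=\widetilde\psi_i=1$ is the true ratio. For $u\ll u_\ell$, then, (3.6) would be false with $\psi_i$ itself, and the rate in [4] has to be read as the approximation it is stated to be.

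## 4 Attainable residual for the Sylvester equation

Section 3.2 uses no special property of the $\infty$-norm. Besides (3.5), it needs only a constant $\mu$ such that
$$\|\Delta r_i\|\le\gamma(\|b\|+\mu\|\widehat x_i\|),\qquad \|M\Delta x_i\|\le u\mu\|\widehat x_{i+1}\|, \tag{4.1}$$
and this constant then replaces $\|M\|$ in (3.6) and (3.7). We can therefore treat (1.2) in matrix form, with the Frobenius norm and the operators
$$M(Y):=\widetilde AY+Y\widetilde B,\qquad N(Y):=T_AY+YT_B .$$
Here $\widetilde A$ and $\widetilde B$ are the stored coefficients, and $1/\|M^{-1}\|$ is the separation
$$\operatorname{sep}_F(\widetilde A,-\widetilde B):=\min_{\|Y\|_F=1}\|\widetilde AY+Y\widetilde B\|_F .$$

With conventional matrix multiplication, each entry of the residual is an inner product of length $m+n+1$. In the standard model, its rounding error is bounded [5, sect. 3.1] by the corresponding entry of
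$$\gamma_{m+n+1}\bigl(|\widetilde C|+|\widetilde A||\widehat Y_i|+|\widehat Y_i||\widetilde B|\bigr).$$
Together with (2.3), this gives (4.1) with $\gamma=\gamma_{m+n+1}$ and $\mu=\|\widetilde A\|_F+\|\widetilde B\|_F$.

Suppose that, for some constant $c$, the computed residuals $\widehat R_i$ and corrections $\widehat D_i$ satisfy
$$\|\widehat R_i-T_A\widehat D_i-\widehat D_iT_B\|_F\le cu\bigl(\|T_A\|_F+\|T_B\|_F\bigr)\|\widehat D_i\|_F, \tag{4.2}$$
which is the usual residual bound for substitution [5, sect. 16.1]. Then (3.5) holds with $\beta_i=0$ and $\alpha_i=\alpha$, where
$$\alpha:=\frac{\|\Delta T_A\|_2+\|\Delta T_B\|_2+cu(\|T_A\|_F+\|T_B\|_F)}{\operatorname{sep}_F(\widetilde A,-\widetilde B)} .$$
For $\alpha<1/2$, we have $\tau=\alpha/(1-\alpha)<1$ and $\eta_*\le(\gamma+u)/(1-2\alpha)$. Any iterate can serve as the starting point, so every target above $\eta_*$ is met infinitely often. This gives our last result.

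**Corollary 4.1.** *Let (1.2), with $\widetilde C\ne0$ and $\operatorname{sep}_F(\widetilde A,-\widetilde B)>0$, be solved by the iteration (2.1) in matrix form, in the standard model and with conventional matrix multiplication. If (4.2) holds at every step and $\alpha<1/2$, then*
$$\liminf_{i\to\infty}\frac{\|\widetilde C-\widetilde A\widehat Y_i-\widehat Y_i\widetilde B\|_F}{\|\widetilde C\|_F+(\|\widetilde A\|_F+\|\widetilde B\|_F)\|\widehat Y_i\|_F}\le\frac{\gamma_{m+n+1}+u}{1-2\alpha}.$$

The dimensional factor is $m+n+1$, whereas treating the Kronecker matrix as dense gives $mn+1$. As in [4], the bound concerns the relative residual of the Sylvester equation. Its backward error can be much larger [5, sect. 16.2].

## 5 Conclusions

The residual theorem of [4] follows from one inequality between consecutive residuals and from the observation that this inequality is a contraction until the target is met. The argument is independent of the forward error, and it gives an explicit convergence condition and a bound on the number of steps. Like the original theorem, it guarantees that a backward stable iterate is produced, and it makes no claim about which iterate a particular stopping test returns.

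## References

[1] Z.-Z. Bai and M. Rozložník, *On the numerical behavior of matrix splitting iteration methods for solving linear systems*, SIAM J. Numer. Anal., 53 (2015), pp. 1716–1737.

[2] R. H. Bartels and G. W. Stewart, *Algorithm 432: Solution of the matrix equation $AX+XB=C$*, Comm. ACM, 15 (1972), pp. 820–826.

[3] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018), pp. A817–A847.

[4] A. Dmytryshyn, M. Fasi, N. J. Higham, and X. Liu, *Mixed-precision algorithms for solving the Sylvester matrix equation*, arXiv:2503.03456, 2025; version of March 27, 2026.

[5] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[6] N. J. Higham and P. A. Knight, *Componentwise error analysis for stationary iterative methods*, in Linear Algebra, Markov Chains, and Queueing Models, C. D. Meyer and R. J. Plemmons, eds., Springer, 1993.

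[7] M. Jankowski and H. Woźniakowski, *Iterative refinement implies numerical stability*, BIT, 17 (1977), pp. 303–311.

[8] N. Lindquist, D. Appelhans, C. W. Jackson, and J. M. Derlaga, *A mixed-precision model for matrix-splitting methods*, arXiv:2610.06414, 2026.

[9] V. Simoncini, *Computational methods for linear matrix equations*, SIAM Rev., 58 (2016), pp. 377–441.

[10] R. D. Skeel, *Iterative refinement implies numerical stability for Gaussian elimination*, Math. Comp., 35 (1980), pp. 817–832.

[11] A. Smoktunowicz, J. Kierzkowski, and I. Wróbel, *Numerical stability of iterative refinement with a relaxation for linear systems*, arXiv:1512.04246, 2015.

[12] I. Yamazaki and D. B. Szyld, *Mixed-precision stationary iterations*, arXiv:2612.03055, 2026.
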